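# How Fast Can Coloring Solve Insideness for Almost Every Curve?

Claude

*Autonomous unpublished manuscript*

## Abstract

The coloring routine solves the insideness problem by spreading the label "outside" from the border of an $N\times N$ image until a closed curve blocks it. Villalobos et al. (2021) showed that a small recurrent network implements it in fewer than $N^2$ steps. To reduce this number they proposed the growth-cone model, which spreads quickly through wide regions. We prove limits on such improvements for a uniformly random digital Jordan curve. There is a constant $c>0$ such that, with probability tending to one as $N\to\infty$, the routine takes between $N^{1+c}$ and $N^{2-c}$ steps. After $N^{1+c}$ steps, its class-balanced pixel accuracy is still $1/2+o(1)$. Letting each step spread through arbitrary convex regions that miss the curve saves at most a polylogarithmic factor. By contrast, counting ray crossings takes $N$ steps on every curve. The proof represents the random curve as a uniform spanning tree of a random planar graph. The results are asymptotic, and the constant $c$ that we obtain is very small.

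## 1 Introduction

There are two classical ways to decide whether a pixel lies inside a closed curve (Ullman, 1984). The ray-intersection method counts crossings of the curve. The coloring method spreads a label without ever crossing the curve.

Villalobos et al. (2021) implemented both in neural networks. In their experiments, the networks that generalized across families of curves were recurrent networks that had learned to color. They bounded the number of unrolling steps by $N^2$ and asked for mechanisms that reduce it. Their candidate was the growth-cone model of human vision (Jeurissen et al., 2016).

A serpentine corridor forces order $N^2$ steps, while a rectangle needs only $O(N)$. Neither example says what happens on most curves. Experiments do not readily settle this, since, as Villalobos et al. note, no practical unbiased generator of curves is known. We therefore analyze the uniform distribution on all digital Jordan curves directly. We answer three questions, each for all but a vanishing fraction of the curves as $N\to\infty$.

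1. *Can coloring finish in a linear number of steps?* No. It needs more than $N^{1+c}$ steps, even if a step may follow any straight segment, or any path of diameter at most $N^c$, that misses the curve.
2. *How much can a growth cone help?* If each step spreads through convex regions that miss the curve, it saves at most a factor of $(\log N)^{10}$.
3. *Is the quadratic bound typical?* No. The ordinary routine finishes within $N^{2-c}$ steps.

The closest earlier results concern dense self-avoiding walks. Bousquet-Mélou et al. (2005) studied the number and length of walks crossing a square. Duminil-Copin et al. (2014) proved that supercritical walks leave no large holes, and Appendix B adapts their hole-filling argument. These results do not control the length of the corridors between strands. Dense walks are conjectured to have the same scaling limit as the outline of a uniform spanning tree (Smirnov, 2006). For that tree on the square lattice, Aizenman et al. (1999) proved that branches have dimension strictly between one and two, and Kenyon (2000) found the length exponent $5/4$. We know of no earlier superlinear or subquadratic bound for uniformly random digital Jordan curves.

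Our main step is to locate an exact uniform spanning tree within such a curve and to control the graph that carries it. The correspondence between loops and trees is classical (Baxter et al., 1976), and our auxiliary randomness is in the spirit of Edwards and Sokal (1988). We then use the length–area method (Duffin, 1962), Wilson's algorithm as applied by Schramm (2000), and the straight-run argument of Aizenman and Burchard (1999).

## 2 The Average-Case Approach to Insideness

**Curves.** Pixels are the points of $\{1,\dots,N\}^2$. Two lattice points are *neighbors*, or *adjacent*, if their Euclidean distance is one. As in Villalobos et al. (2021), a *digital Jordan curve* is an induced cycle of this graph with more than four pixels and no border pixel. We identify it with the polygon through its pixels, and call the other pixels *white*.

Let $\mathcal J_N$ be the set of these curves. A property holds for *almost every curve* if it holds for a fraction $1-o(1)$ of $\mathcal J_N$.

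We write $\|\cdot\|$ for the maximum norm and $B(z,r)$ for the closed Euclidean disc. The *depth* of a point is its distance from the complement of $(1,N)^2$. Constants are absolute, $C$ may change between occurrences, and $N$ is large.

**Filling schemes.** A *filling scheme* starts with the border marked. In each step it marks the points reachable from a marked point by one allowed *move*. A move is a continuous path that misses the curve. Marked pixels are labeled outside and the others inside.

- The *coloring routine* allows horizontal, vertical and diagonal steps between white pixels at maximum-norm distance one. This is the $3\times3$ expansion and blocking of Villalobos et al.
- The *growth cone* allows straight segments of any length. It is at least as fast as any scheme whose steps mark convex regions that miss the curve and meet the marked set. This covers discs and squares at all scales, and sweeps along rows or columns.

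Let $\tau_{\rm col}$ and $\tau_{\rm cone}$ be the numbers of steps these schemes need to mark all outside pixels. Then $\tau_{\rm cone}\le\tau_{\rm col}$. The *per pixel accuracy* is the average of the accuracies on inside and outside pixels.

**From paths to pixels.** We will use the following observation twice.

> (P) If a path from the border to a pixel $p$ misses the curve, the coloring routine marks $p$ within as many steps as there are pixels within maximum-norm distance one of the path.

To see this, keep the path inside the image. Assign to each of its points the white corners of the smallest lattice vertex, edge or square containing that point. This set is nonempty, because the curve is induced and is not a unit square. Any two of its members are one move apart. The set assigned to a point is contained in those assigned to all nearby points. Hence the union of these sets is connected by moves.

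**Gates.** Put $r_0=(\log N)^6$, and call a disc *deep* if all its points have depth at least $r_0$. A *gate of width* $r\ge r_0$ is a deep disc $B(z,Kr)$ together with a line through $z$, where $K$ is the constant below. The gate is *open* if some outside path stays within $r/4$ of the line and its projection onto the line covers the disc's diameter.

**Proposition 1.** *There is a constant $K$ with the following property. A uniformly random curve in $\mathcal J_N$ can be coupled with a random variable $\omega$ so that, for a set of values of $\omega$ of probability $1-o(1)$, any $n$ gates with disjoint discs satisfy*
$$\Pr(\text{all $n$ gates are open}\mid\omega)\le 2^{-n}.$$

The proof occupies Appendices A–D. In outline, any narrow corridor can be cut by reconnecting two strands within a block of constant size. We propose such reconnections at random, independently of the curve, and keep those that fit. The ways of choosing among them that leave a single curve are exactly the spanning trees of a planar graph. Wide corridors are rare, so the vertices and faces of this graph occupy small regions. Nearby vertices are then likely to be joined by a nearby branch of the tree, and such a branch closes a gate.

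## 3 Can Coloring Finish in a Linear Number of Steps?

Linear time is achievable if information may cross the curve. Let $X$ be the binary image. Villalobos et al. show that a white pixel $(i,j)$ is inside exactly when $\sum_{k\ge j}X_{i,k}X_{i+1,k}$ is odd. With zero padding, the local recurrence
$$h_{i,j}\leftarrow h_{i,j+1}\oplus X_{i,j}X_{i+1,j}$$
therefore solves insideness in $N$ steps. Filling is polynomially slower, even with very generous moves.

**Theorem 2.** *There is $c>0$ such that almost every curve has the following property. Consider any filling scheme whose moves are straight segments or paths of diameter at most $N^c$. After at most $N^{1+c}$ steps, it has marked no point of depth at least $N^{1-c}$, and its per pixel accuracy is $1/2+o(1)$. In particular,*
$$\tau_{\rm col}\ge\tau_{\rm cone}>N^{1+c}.$$

The proof is in Appendix E. A nearly straight outside path opens many gates and is therefore unlikely. Every outside path must consequently make a detour at half of the relevant scales. Each detour costs a constant factor, and there are order $\log N$ scales.

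## 4 How Much Can a Growth Cone Help?

Theorem 2 leaves room for the growth cone to have a smaller exponent than the ordinary routine. The next result excludes this.

**Theorem 3.** *For almost every curve,*
$$\tau_{\rm cone}\le\tau_{\rm col}\le(\log N)^{10}\,\tau_{\rm cone}.$$

The reason is that, away from the border, every line of sight in the outside has at most polylogarithmic length. The details are in Appendix E.

## 5 Is the Quadratic Bound Typical?

**Theorem 4.** *There is $c>0$ such that $\tau_{\rm col}\le N^{2-c}$ for almost every curve.*

At a place in the middle of a long outside corridor, the inside regions on its two sides can be joined only by a large detour. We show that a polynomially small fraction of places have this property. A route to the border therefore cannot visit a large fraction of the image. The proof is in Appendix F.

## 6 Conclusions

On almost every curve, the $N^2$ bound for the coloring routine improves by a power of $N$, but coloring remains polynomially slower than ray intersection. Spreading through convex regions at all scales does not close this gap. Growth cones may still help greatly on smooth shapes, and our asymptotic results make no prediction for $42\times42$ images.

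The analogy with lattice spanning trees suggests that $\tau_{\rm col}=N^{5/4+o(1)}$ for almost every curve. We have not proved this. Our representation also does not give an efficient uniform sampler, since it starts from a uniform curve.

## Appendix A. Reconnecting Two Strands

**Patterns and switches.** A *block of radius $L$* is a square $Q=w+[-L,L]^2$ with $w\in\mathbb Z^2$. In this appendix $w=0$.

A *pattern* is a set $P$ of lattice points of $Q$ such that each point of $P$ in the interior of $Q$ has exactly two neighbors in $P$, and the interior contains no cycle of $P$. The interior points of $P$ form pairwise non-adjacent induced paths. Each path, with its two edges to $\partial Q$, is a *strand*. Its two points on $\partial Q$ are its *ends*. The strands are disjoint and divide the interior into Jordan domains, called *faces*.

Two patterns are *compatible* if they agree on $\partial Q$ and have the same ends. In an image where every black pixel has two black neighbors, replacing a pattern by a compatible one preserves that property. A *switch* is an unordered pair of compatible patterns whose pairings of the ends differ in exactly two pairs.

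We use three elementary facts.

**(A1)** Two systems of disjoint polygonal crosscuts of $Q$ with the same ends and pairing differ by a homeomorphism of $Q$ fixing $\partial Q$. This follows from the Schoenflies theorem.

**(A2)** The two strands changed by a switch border a unique common face. Indeed, a third strand separating them would prevent the new pairing. The new pairing is obtained by reconnecting them along a thin band in that face.

**(A3)** Suppose the ends of $P$ are divided into pairs. For each pair, suppose we have a connected set of interior lattice points containing the interior neighbors of both ends. Suppose these sets are pairwise disjoint and non-adjacent, and use only points of $P$ or points of norm at most $L-2$. Then shortest paths within the sets give a compatible pattern with this pairing.

**Lemma 5.** *For every integer $a\ge1$ there is a radius $L=L(a)$ with the following property. Color the strands of a pattern red and blue. Suppose an arc $\sigma\subset[-a,a]^2$ joins a red strand to a blue strand and otherwise lies in a face $F$. Then the pattern belongs to a switch that changes one red and one blue strand, both bordering $F$.*

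*Proof.* Take $L=2(a+2^{24}+5)$.

**Step 1: pushing other strands away.** The *shadow* of a strand is the closed part of $Q$ that it cuts off from $F$. Consider the compatible patterns with the same pairing in which the two strands met by $\sigma$ are unchanged and every strand lies in its original shadow. Choose one with the smallest total shadow area.

The face $F$ can only grow, and the same strands border it. It therefore suffices to treat this new pattern, for which we keep the notation.

Let $t$ be a strand not met by $\sigma$, and let $z\in t$ be a lattice point with $\|z\|\le L-3$. We claim that another strand in the shadow of $t$ has a lattice point $z'$ with $\|z-z'\|\le2$.

Suppose not. Delete $z$ from $t$, and add the other corners of those unit squares at $z$ that lie in the shadow. These corners connect the two neighbors of $z$ on $t$. An added point not already on $t$ has all its neighbors in the shadow, so by assumption it neither belongs to nor is adjacent to another strand. By (A3), we can reroute $t$ within its shadow so that it avoids $z$. This decreases the area and proves the claim.

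If $t$ meets $[-L/2,L/2]^2$, iterating the claim gives at least $L/5$ nested strands in its shadow. The iteration is allowed because these strands do not border $F$, so $\sigma$ does not meet them. Strands bordering $F$ have disjoint shadows, and there are at most $4L$ strands in total. Hence at most $22$ strands bordering $F$ meet $[-L/2,L/2]^2$, including the two met by $\sigma$.

**Step 2: finding two rungs.** Let $\rho=a+4i$ with $1\le i\le2^{22}+1$. The square $\|z\|=\rho$ meets $F$ in finitely many open arcs.

One of these arcs has a red endpoint and a blue endpoint. Otherwise, give each closed arc the color of its endpoints, so that the red and blue strands and arcs form two disjoint closed sets. The component of $F\cap\{\|z\|<\rho\}$ containing the interior of $\sigma$ is bounded and simply connected, so its boundary is connected. But that boundary is covered by the two sets and meets both, a contradiction.

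The lattice points of such an arc form a *rung*: a nonempty connected subset of $F$ adjacent to a red strand and a blue strand. Every strand adjacent to a rung is among the $22$ above. Thus two rungs $R_1,R_2$ at different radii are adjacent to exactly the same strands.

There cannot be three such strands. Together with $R_1$, $R_2$ and the exterior of $Q$, they would give a planar $K_{3,3}$ minor. So there are exactly two, a red strand $t$ and a blue strand $t'$.

**Step 3: reconnecting.** Call the points of a strand adjacent to $R_i$ its *contacts* with $R_i$. Contacts with different rungs are at distance at least two.

On $t$, a contact with $R_2$ cannot lie between two contacts with $R_1$. Otherwise, a crosscut of $F$ through $R_1$ and a crosscut through $R_2$ from $t$ to $t'$ would be disjoint but have alternating endpoints. The same holds with the rungs or the strands exchanged.

Orient $t$ and $t'$ so that the contacts with $R_1$ come first. Join $R_1$ to their initial parts, up to their first contacts with $R_1$. Join $R_2$ to their final parts, from their last contacts with $R_2$. The two resulting sets are connected, disjoint and non-adjacent, and neither is adjacent to another strand. Now (A3) gives the switch. ∎

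## Appendix B. Empty Regions Are Rare

In this appendix and the next, $\operatorname{dist}$ is the maximum-norm distance. An *$s$-tile* is a closed square of side $s$ with corners in $s\mathbb Z^2$. It is a *shore* of $\gamma$ if it contains a point $z$ with $\operatorname{dist}(z,\gamma)=s$. Call $\gamma$ *large* if it does not fit in a block of radius $L_0=L(3)$.

**Lemma 6.** *Let $s$ be a sufficiently large integer. Fix $k$ $s$-tiles at depth at least $3s$ and at mutual distance at least $5s$. For uniform $\gamma\in\mathcal J_N$,*
$$\Pr(\gamma\text{ is large and all $k$ tiles are shores})\le\varepsilon(s)^k,\qquad \varepsilon(s)=Cs^32^{-s/3}.$$

*Proof.* The distance from a lattice point to $\gamma$ is an integer and is attained at a pixel. By rounding, each shore contains a lattice point $o$ at distance exactly $s$ from $\gamma$. Choose a pixel $v\in\gamma$ with $\|v-o\|=s$.

In coordinates centered at $o$, draw the square loop $\|z\|=s-2$. For each multiple $x$ of four with $|x|\le s-5$, optionally replace $(x,s-2)$ by the three points
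$$(x-1,s-3),\quad(x,s-3),\quad(x+1,s-3).$$
This gives at least $2^{s/3}$ induced cycles, none adjacent to $\gamma$.

The segment from $v$ to $o$ meets the chosen loop within distance three of $v$. Color $\gamma$ red and the loop blue, and apply Lemma 5 in the block of radius $L_0$ about $v$. The switch merges the two cycles into one. All changes occur within $2s$ of the tile, so we can make them at all $k$ tiles. The result belongs to $\mathcal J_N$.

From the result we can recover $\gamma$ and all the loops, given for each tile the points $o,v$ and the contents of the block before the switch. There are at most $Cs^3$ possibilities per tile. Comparing the two counts proves the bound. ∎

**Corollary 7.** *Put $\ell=\lceil(\log N)^2\rceil$. Almost every curve passes within distance $\ell$ of every pixel of depth at least $4\ell$.*

*Proof.* Draw an $m\times m$ grid with spacing four, where $m=\lfloor N/4\rfloor-1$. It has at least $2^{(m-1)^2}$ spanning trees, obtained by letting each vertex choose a parent above it or to its left. The pixels at distance one from such a tree form a digital Jordan curve. Hence $|\mathcal J_N|\ge2^{\Omega(N^2)}$.

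Only $O(N^2)$ curves are not large, and only $2^{O(N\ell)}$ avoid all pixels of depth at least $4\ell$. By Lemma 6 with $s=\ell$ and a union bound, for almost every curve no such pixel is at distance exactly $\ell$ from it. Distances at neighboring pixels differ by at most one, and one of these pixels lies on the curve. Thus all the distances are less than $\ell$. ∎

## Appendix C. A Spanning Tree within a Random Curve

Fix a constant $s$, large enough for Lemma 6, with $16\,\varepsilon(s)^{1/72}\le1/2$. Put $L=L(2s)$. From now on, tiles have side $s$. Blocks have radius $L$, are centered in $s\mathbb Z^2$, and lie in $[1,N]^2$.

### C.1 Resampling

Let $\gamma$ be uniform. Independently of $\gamma$ and of the other blocks, each block receives a *proposal* with probability $1/2$. A proposal is a uniformly random unordered pair of sets of lattice points of the block.

A block is *active* if its proposal is a switch containing the pattern of $\gamma$, and no other block meeting it has a proposal. Let $\omega$ consist of $\gamma$ and the proposals.

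To *flip* an active block is to replace its pattern by the other member of its switch. Choose $\gamma'$ uniformly among the digital Jordan curves obtained from $\gamma$ by flipping a set of active blocks.

Flips do not change which blocks are active. For fixed proposals they therefore partition $\mathcal J_N$ into classes, and we have resampled uniformly within a class. Hence **$\gamma'$ is uniform**. We prove Proposition 1 and the theorems for $\gamma'$.

### C.2 The graph

In each active block, draw a *cut*: a polygonal arc joining the two switched strands through their common face, with endpoints at midpoints of edges. The curve $\gamma$ and the cuts divide the plane into *cells*. Cells and cuts are *inner* or *outer* according to their side of $\gamma$. A cut *touches* a cell if it meets its closure.

Let $G$ have one vertex for each inner cell and one edge for each cut. An inner cut joins the cells on its two sides. An outer cut joins the inner cells at its endpoints. This is a connected plane multigraph whose faces correspond to the outer cells.

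For a set of flips, let $T$ consist of the unflipped inner cuts and the flipped outer cuts. Starting from the inside of $\gamma$, remove a thin band around each flipped inner cut and add one around each flipped outer cut. The resulting region consists of one disc per vertex of $G$, joined according to $T$. By (A1) and (A2), a homeomorphism that is the identity outside the active blocks carries its boundary to the flipped image.

This boundary is a single curve exactly when the region is connected and has no holes, that is, when $T$ is a spanning tree. Hence, **given $\omega$, the tree $T$ associated with $\gamma'$ is a uniform spanning tree of $G$**. The remaining edges form a spanning tree $T^*$ of the dual graph.

The homeomorphism preserves each active block, and blocks have diameter less than $3L$. This gives two facts.

**(C1)** For every path of $T$, there is an inside path of $\gamma'$ that stays within $3L$ of its cells. It starts and ends within $3L$ of the first and last cell.

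**(C2)** For every outside pixel $p$ of $\gamma'$, there is a path of $T^*$ from a cell within $3L$ of $p$ to the unbounded cell. An outside path of $\gamma'$ from $p$ to the border stays within $3L$ of its cells.

### C.3 Cells are small

For a pixel $x\in\gamma$, let $D(x)$ be the largest $\|x-y\|$ over pixels $y\in\gamma$ such that $x$ and $y$ lie on the boundary of a common cell. Put $D(x)=0$ for white pixels.

**Lemma 8.** *There are $C,b>0$ such that, for every integer $d\ge1$ and all pixels $x_1,\dots,x_k$ of depth at least $2d$ and mutual distance greater than $4d$,*
$$\Pr\bigl(D(x_i)>d\text{ for all }i\bigr)\le(Ce^{-bd})^k.$$

*Proof.* By increasing $C$, we may assume that $d$ exceeds any given constant. The event then implies that $\gamma$ is large. Put $n=\lfloor d/s\rfloor$.

A *chain* at $x$ is a sequence of $n$ distinct tiles, the first containing $x$, in which consecutive tiles intersect. There are at most $8^n$ chains, and they lie within distance $d$ of $x$. Call $x$ *exposed* if at least half the tiles of some chain at $x$ are shores.

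Among $n/2$ tiles, at least $n/72$ have the same indices modulo six and so are $5s$ apart. For each $I\subset\{1,\dots,k\}$, Lemma 6 gives
$$\Pr(\gamma\text{ is large and $x_i$ is exposed for all }i\in I)
\le\bigl(8^n2^n\varepsilon(s)^{n/72}\bigr)^{|I|}\le2^{-n|I|}.\tag{1}$$

Now fix $\gamma$ and an unexposed $x=x_i$ on it. Successive pixels along the boundary of a cell are at most $2L$ apart. So if $D(x)>d$, then $x$ shares a cell with a pixel $y$ satisfying $d<\|x-y\|\le d+2L$. Fix $y$ and the side of $\gamma$ containing that cell. There are $O(d)$ choices.

Let $\alpha,\beta$ be the two arcs of $\gamma$ between $x$ and $y$. The closure of the chosen side is a disc, after adding infinity in the outer case. On this disc consider
$$f(z)=\operatorname{dist}(z,\alpha)-\min\{s,\operatorname{dist}(z,\beta)\}.$$
Apart from $x$ and $y$, this function is negative on $\alpha$ and positive on $\beta$. Its compact zero set separates the two open arcs, and hence contains a connected set joining $x$ to $y$. Therefore some chain at $x$ consists of tiles containing zeros of $f$.

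At least half of these tiles are not shores. A zero $z$ in such a tile satisfies
$$\operatorname{dist}(z,\alpha)=\operatorname{dist}(z,\beta)<s.$$
Take the block centered at the tile's lower left corner, discarding the $O(1)$ blocks that contain $x$ or $y$. In each remaining block, every strand belongs entirely to $\alpha$ or entirely to $\beta$. The segments from $z$ to nearest points of $\alpha$ and $\beta$ contain an arc as required in Lemma 5, with $a=2s$.

The lemma gives a switch whose cut would lie on the chosen side and separate $x$ from $y$. The block is active with this switch with probability at least a positive constant. We can select $\Omega(d)$ of the blocks with centers more than $4L$ apart, and for these the events are independent. Summing over $y$ and the side gives
$$\Pr(\text{for some choice, none of its selected events occurs}\mid\gamma)\le Cd\,e^{-b'd}$$
for a constant $b'>0$. This event contains $\{D(x)>d\}$.

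For different $i$, these events involve disjoint sets of proposals. Summing over the set of exposed indices and using (1), the probability in the lemma is at most $(2^{-n}+Cd\,e^{-b'd})^k$. ∎

Put $\Lambda=(\log N)^3$. For a cut $e$, let $U_e$ be the union of its block and the closed cells it touches. Let $d_e$ be the Euclidean diameter of $U_e$.

**Lemma 9.** *There is a constant $A$ such that, with probability $1-o(1)$, the following hold.*

**(G1)** *Every point of depth at least $\Lambda$ is within Euclidean distance $\Lambda$ of $\gamma$. Every closed cell and every $U_e$ containing such a point has diameter at most $\Lambda$.*

**(G2)** *For every deep disc $B(z,r)$ with $r\ge r_0$,*
$$\sum_{e:\,U_e\cap B(z,r)\ne\emptyset}d_e^2\le Ar^2.$$

*Proof.* With probability $1-o(1)$, the conclusion of Corollary 7 holds and, by Lemma 8, $D(x)\le\ell$ for all pixels of depth at least $2\ell$.

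Consider a point of depth at least $\Lambda/2$ in a closed cell. It is within $O(\ell)$ of $\gamma$, and hence within $O(\ell)$ of a pixel of $\gamma$ on the cell's boundary. That boundary thus has diameter $O(\ell)$. The cell is bounded, since otherwise this small boundary would enclose all of $\gamma$. So the cell has diameter $O(\ell)$. Applying this to the cells touched by a cut completes the proof of (G1).

For (G2), fix a lattice square of side $r$, where $r_0\le r\le3N$, and an integer $1\le d\le\ell$. Divide its pixels of depth at least $2\ell$ into residue classes modulo $4d+1$ in each coordinate. By Lemma 8, a given class contains $m$ pixels with $D>d$ with probability at most
$$\binom{4r^2}{m}(Ce^{-bd})^m.$$
For $m=m_d=\lceil4e^2Cr^2e^{-bd}\rceil+\ell$, this is at most $e^{-m}\le e^{-\ell}$.

There are only polynomially many squares, values of $d$ and classes. So with probability $1-o(1)$, the sum over these pixels in every such square satisfies
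$$\sum_xD(x)^2\le4r^2+\sum_{d=1}^{\ell}(2d+1)(4d+1)^2m_d=O(r^2+\ell^5)=O(r^2).$$

Finally, the endpoints of a cut $e$ lie on two edges of $\gamma$. Each cell touched by $e$ has one of their four pixels on its boundary. For the cuts in (G2), this gives $d_e\le C(1+\sum D(x))$, with the sum over those four pixels. Different cuts use different pixels, and (G2) follows. ∎

Call $\omega$ *good* if (G1) and (G2) hold.

## Appendix D. Nearby Cells Are Joined Nearby

Fix a good $\omega$. Identify each vertex of $G$ with a point of its cell. We use two published facts about the uniform spanning tree of a finite connected multigraph (see Lyons & Peres, 2016, Chapter 4).

- **Wilson (1996).** Fix a root and vertices $u,v$. Given the tree path $\eta$ from $v$ to the root, the tree path from $u$ to $\eta$ is distributed as the loop erasure of a simple random walk from $u$ stopped on hitting $\eta$.
- **Feder and Mihail (1992).** Increasing events $E,E'$ that depend on disjoint sets of edges satisfy $\Pr(E\cap E')\le\Pr(E)\Pr(E')$. By complementation and induction, the same product bound holds for any number of decreasing events on disjoint sets of edges.

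**Lemma 10.** *There is a constant $K_0$ with the following property. Let $r\ge r_0$, let $j\ge1$, and suppose $B(z,K_0^jr)$ is deep. For vertices $u,v\in B(z,r)$, the path of $T$ from $u$ to $v$ has a vertex outside $B(z,K_0^jr)$ with conditional probability at most $2^{1-j}$.*

*Proof.* Fix an integer $n>144A^2$. Put $K_0=3\cdot4^n$ and $R=4^nr$.

**Step 1: a hitting estimate.** Let $\eta$ be a path of $G$ from $B(z,r)$ to the complement of $B(z,2R)$. Let $h(w)$ be the probability that a walk from $w$ leaves $B(z,2R)$ strictly before hitting $\eta$. We claim that $h\le1/2$ on $B(z,r)$.

Otherwise, the maximum principle gives a path $\eta'$ from $B(z,r)$ to the complement of $B(z,2R)$ on which $h>1/2$. Let $\varphi$ be the radial function that equals one on $B(z,R)$, vanishes outside $B(z,2R)$, and is linear in between. Put $g=\varphi h$.

For an edge $e=xy$, write $|\nabla g(e)|=|g_x-g_y|$. We have the identity
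$$|\nabla g(e)|^2=h_xh_y(\varphi_x-\varphi_y)^2+(h_x-h_y)(\varphi_x^2h_x-\varphi_y^2h_y).$$
The last term sums to zero over the edges, since $h$ is harmonic wherever $\varphi h\ne0$. By (G2),
$$\sum_e|\nabla g(e)|^2\le R^{-2}\sum_{e:\,U_e\cap B(z,2R)\ne\emptyset}d_e^2\le4A.\tag{2}$$

For a lower bound, take $\rho=4^ir$ with $0\le i<n$, and take $t\in[2\rho,3\rho]$. Let $E_t$ consist of the cuts touching a cell whose closure meets the circle of radius $t$ about $z$.

These edges form a connected subgraph. Indeed, successive cuts along the boundary of a cell are joined by an arc of $\gamma$, and the inner cell along that arc is an endpoint of both edges. So the cuts touching one cell form a connected subgraph. Any two intersecting closed cells are touched by a common cut, and the circle is connected.

The set $E_t$ contains an edge of $\eta$ and an edge of $\eta'$, since both paths cross the circle. By (G1), all its vertices are at distance strictly between $\rho$ and $4\rho$ from $z$, where $g=h$. Thus $\sum_{e\in E_t}|\nabla g(e)|\ge1/2$.

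An edge $e$ belongs to $E_t$ for a set of $t$ of measure at most $d_e$. Integrate over $t$, and apply Cauchy–Schwarz and (G2). With sums over $\bigcup_tE_t$, we obtain
$$\frac\rho2\le\sum_e d_e|\nabla g(e)|\le3\rho\sqrt A\Bigl(\sum_e|\nabla g(e)|^2\Bigr)^{1/2}.$$
The $n$ values of $\rho$ involve disjoint sets of edges. The left side of (2) is therefore at least $n/(36A)>4A$. This contradiction proves the claim.

**Step 2: iteration.** On first leaving $B(z,2R)$, the walk is still in $B(z,K_0r)$, by (G1). Suppose $\eta$ runs from $B(z,r)$ out of $B(z,K_0^jr)$. Apply the claim successively at the radii $r,K_0r,\dots,K_0^{j-1}r$. By the strong Markov property, a walk from $u$ stopped at $\eta$ leaves $B(z,K_0^jr)$ with probability at most $2^{-j}$.

Choose a root outside this disc, which exists by (G1). The tree paths from $u$ and $v$ to the root first meet at a vertex $w$. By Wilson's algorithm, the part from $u$ to $w$ leaves the disc with probability at most $2^{-j}$. By symmetry, so does the part from $v$ to $w$. ∎

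**Proof of Proposition 1.** Put $K=2K_0^2$. Given a gate, take the two points at distance $r/2$ from $z$ in the directions perpendicular to its line. By (G1), there are vertices $u,v$ within $2\Lambda$ of them.

By Lemma 10, with probability at least $1/2$, the tree contains a path from $u$ to $v$ with all vertices in $B(z,K_0^2r)$. By (C1), the gate's disc then contains an inside path joining the two sides of the strip of half-width $r/4$ about the line. Any path opening the gate would meet it, so the gate is not open.

The existence of this tree path is an increasing event, determined by edges with both endpoints in the disc. For disjoint discs these sets of edges are disjoint. The Feder–Mihail inequality, applied to the complementary events, gives the bound $2^{-n}$. ∎

## Appendix E. Lower Bounds for Filling Schemes

We condition on a good $\omega$. All paths are outside paths of $\gamma'$, and distances are Euclidean.

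### E.1 Lines of sight

Put $\lambda=(\log N)^9$. With probability $1-o(1)$:

> (S) Every outside segment of length at least $\lambda$ lies entirely at depth less than $\lambda$.

Indeed, a counterexample contains a segment of length $\lambda/2$ at depth at least $\lambda/2$. Round its endpoints to pixels, in at most $N^4$ ways. Along the rounded segment we can place $\Omega(\lambda/r_0)=\Omega((\log N)^3)$ disjoint gates of width $r_0$, all of which must be open. Proposition 1 and a union bound prove (S).

### E.2 Detours at many scales

Let $M$ be a large integer constant and put $\delta=2/\sqrt M$. Let $0<c<1/8$. Define $\rho_j=3N^cM^j$, and let $J$ be the largest index with $\rho_J\le N^{1-c}/10$. Then
$$M^J\ge N^{1-2c}/(30M).\tag{3}$$

A *run* of size $\rho$ is an outside path whose endpoints are at distance $\rho$ and which stays within $\delta\rho$ of the segment joining them. Fix a pixel $z$ of depth at least $5\rho_J$. Call $j\in\{1,\dots,J\}$ *straight at $z$* if a run of size $\rho_j$ has both endpoints in $B(z,3\rho_j)$.

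Approximate these endpoints by points of a fixed $\delta\rho_j$-net of that disc with $O(M)$ points. This gives at most $CM^2$ possible segments, and the run stays within $2\delta\rho_j$ of its segment.

Place gates of width $8\delta\rho_j$ along the segment, with centers $17K\delta\rho_j$ apart. Discard the bounded number near its ends and those meeting $B(z,4\rho_{j-1})$, of which there are at most two. For large $M$, at least $\sqrt M/(40K)$ gates remain. They lie in $B(z,4\rho_j)$, so their discs are deep, and the run opens all of them.

Gates belonging to different scales are disjoint. For any set $I$ of scales, Proposition 1 gives
$$\Pr(\text{all $j\in I$ are straight at }z\mid\omega)
\le\bigl(CM^22^{-\sqrt M/(40K)}\bigr)^{|I|}\le M^{-8|I|},$$
once $M$ is large enough. The choice of $M$ does not depend on $c$.

The probability that some $z$ has at least $J/2$ straight scales is at most $N^22^JM^{-4J}$, which tends to zero by (3). Assume that there is no such $z$ and that (S) holds.

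### E.3 Proof of Theorem 2

Take any outside path from a point of depth at least $N^{1-c}$ to the border. Its *piece of level $J$* is its initial part, stopped on first reaching distance $\rho_J$ from its start.

Divide each piece of level $j\ge1$ into consecutive *children*, each stopped on first reaching distance $\rho_{j-1}$ from its own start. Discard the incomplete remainder. The children are the pieces of level $j-1$.

If a piece has $n$ children, then $\rho_j<(n+1)\rho_{j-1}$, so $n\ge M$. If the piece is not a run, it contains a point whose distances to the two endpoints sum to at least $(1+\delta^2)\rho_j$. By the triangle inequality, this sum is at most $(n+3)\rho_{j-1}$. Since $\delta^2M=4$, in this case $n\ge M+1$.

Consider a piece of level zero, and let $z$ be a pixel nearest its start. Then $z$ has depth at least $5\rho_J$, and the piece's ancestor of level $j$ lies in $B(z,3\rho_j)$. Thus at least half of its ancestors are not runs.

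Give the piece of level $J$ mass one, and divide mass equally among children. Each piece of level zero receives at most $(M(M+1))^{-J/2}$. The number of these pieces is therefore at least
$$(M^J)^{1+\kappa},\qquad\kappa=\frac{\log(1+1/M)}{2\log M}.$$
Choose $c$ so that $(1-2c)(1+\kappa)>1+c$. By (3), there are more than $N^{1+c}$ pieces of level zero.

Each has diameter at least $3N^c>\lambda$ and lies at depth greater than $\lambda$. By (S), none is contained in a single allowed move. Their parameter intervals have disjoint interiors, so the path uses more than $N^{1+c}$ moves.

It remains to compute the accuracy. By Corollary 7, applied to $\gamma'$, almost every curve has $\Omega(N^2/\ell^2)$ pixels. Each is a corner of an outside unit square, and that square has a white corner. Hence there are $\Omega(N^2/\ell^2)$ outside pixels. Only $O(N^{2-c})$ pixels have depth less than $N^{1-c}$. The accuracy is thus one on the inside and $o(1)$ on the outside. ∎

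### E.4 Proof of Theorem 3

Every outside pixel is joined to the border by an outside path of at most $\tau_{\rm cone}$ segments. By (S), each segment is shorter than $\lambda$ or lies at depth less than $\lambda$. So $O(\lambda\tau_{\rm cone}+\lambda N)$ pixels lie within maximum-norm distance one of the path.

By (P), $\tau_{\rm col}\le C\lambda(\tau_{\rm cone}+N)$. Theorem 2 gives $\tau_{\rm cone}>N$, and the result follows. ∎

## Appendix F. Upper Bound for the Coloring Routine

We prove Theorem 4. Fix a good $\omega$ and put $R=\sqrt N$. Call an edge of $G$ *central* if its block contains a point of depth at least $2R$. For each central edge $uv$, fix an endpoint $u$. Call the edge *long* if the path of $T$ from $u$ to $v$ has a vertex outside $B(u,R)$.

Apply Lemma 10 with $z=u$, $r=r_0$, and the largest $j$ such that $K_0^jr_0\le R$. Each central edge is long with probability at most $N^{-\theta}$, for a constant $\theta>0$. There are at most $N^2$ edges. By Markov's inequality, with probability $1-o(1)$ at most $N^{2-\theta/2}$ of them are long.

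Let $p$ be any outside pixel, and take the path of $T^*$ given by (C2). By planar duality, for each edge $e$ on it, the cycle in $T\cup\{e\}$ separates the path's first cell from the unbounded cell.

If $e$ is central and not long, this cycle can be drawn within $R+O(\Lambda)$ of $u$. It encloses the first cell, so $p$ is within $2R$ of $u$. There are only $O(R^2)$ such edges, since their blocks are disjoint. The path therefore has $O(R^2+N^{2-\theta/2})$ central edges.

Every cell of the path that reaches depth $3R$ has diameter at most $\Lambda$ and is incident to a central edge of the path. By (C2) and (P), the coloring routine marks $p$ within
$$O(NR)+O\bigl(\Lambda^2(R^2+N^{2-\theta/2})\bigr)$$
steps. This bound holds for all $p$ at once, and it is at most $N^{2-c}$ for a suitable constant $c>0$. ∎
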